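\documentclass[preprint,11pt,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Pbic}{P_{\mathrm{bic}}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\rk}{\mathrm{rank}_{+}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\begin{document}

\begin{frontmatter}

\title{A tight $3/2$ barrier for relaxations of the Total Matching Polytope of bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
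The basic and the biclique inequalities describe the {\it Total Matching Polytope} of trees and of complete bipartite graphs.
We determine how much of this extends to all bipartite graphs.
The description stays complete exactly when every block is complete bipartite.
Over all bipartite graphs, the supremum of the integrality gap is $3/2$, with or without the biclique inequalities.
No small linear program lowers this constant: for every $\varepsilon>0$ there are $\theta>0$ and arbitrarily large $n$-vertex bipartite graphs on which a gap of $3/2-\varepsilon$ requires $2^{n^{\theta}}$ further inequalities, even if extra variables are allowed and all biclique inequalities are free.
The upper bound gives a $3/2$-approximation algorithm for weighted total matching in bipartite graphs, and more generally in perfect graphs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $G=(V,E)$ be a simple graph. We call the members of $D=V\cup E$ its {\it elements}.
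A {\it total matching} is the union of a stable set $S$ and of a matching that covers no vertex of $S$.
The largest size of a total matching is $\nu_T(G)$, and the {\bf Total Matching Polytope} is
\[
P_T(G):=\mathrm{conv}\{\chi[T]\in\mathbb{R}^{D}\mid T \mbox{ is a total matching of } G\}.
\]
We write its points as $z=(x,y)$, with $x$ indexed by $V$ and $y$ by $E$. They satisfy the {\it basic inequalities}
\begin{align}
\label{node} & x_v+\sum_{e\in\delta(v)}y_e\le 1 && \forall v\in V,\\
\label{edge} & x_u+x_v+y_{uv}\le 1 && \forall uv\in E,\\
\label{nonneg} & x_v,\,y_e\ge 0 && \forall v\in V,\ \forall e\in E,
\end{align}
which define the {\it basic relaxation} $P_0(G)$.

The polyhedral study of total matchings starts with Ferrarini and Gualandi \cite{FG}.
In \cite{Ferrarini}, Ferrarini shows that $P_0(G)=P_T(G)$ for trees, introduces the balanced and the non-balanced lifted biclique inequalities, and sets the goal of describing $P_T(G)$ for every bipartite graph.
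In \cite{FF}, Faenza and Ferrarini enlarge the lifted family and prove that the resulting system describes $P_T(K_{r,s})$. They also give a compact extended formulation of this polytope.
In \cite{FFKY}, the authors solve the weighted problem in polynomial time when the constraint matrix has bounded subdeterminants.

Computing $\nu_T(G)$ is NP-hard for bipartite graphs, see \cite{Manlove}.
On the other hand, the Stable Set Polytope and the Matching Polytope of a bipartite graph both have descriptions of linear size, and the better of an optimal stable set and an optimal matching is within a factor $2$ of an optimal total matching.
So we ask how close to $P_T(G)$ the biclique inequalities come, and whether other inequalities can come closer.
For a bipartite graph $G$, define the {\it biclique relaxation}
\[
\Pbic(G):=\{z\in P_0(G)\mid z|_K\in P_T(K)\mbox{ for every biclique $K$ of $G$}\}.
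\]
It satisfies every valid inequality supported on a biclique, and in particular all those of \cite{Ferrarini,FF}.
The {\it integrality gap} of a polytope $Q$ with $P_T(G)\subseteq Q\subseteq\mathbb{R}^D_{+}$ is the least $\rho$ such that $Q\subseteq\rho P_T(G)$.
Equivalently, it is the worst ratio between the optima over $Q$ and over $P_T(G)$ for nonnegative weights.

To our knowledge, neither the gap of these relaxations nor the size of approximate formulations of $P_T(G)$ has been determined before.
The closest lower bounds concern two other problems.
In \cite{BFPS}, Bazzi, Fiorini, Pokutta and Svensson prove that no linear program of polynomial size approximates Vertex Cover within $2-\varepsilon$. Their graphs are necessarily non-bipartite.
The second problem is Minimum Maximal Matching, whose optimum equals $|V|-\nu_T(G)$, see \cite{YG}.
In bipartite graphs it is hard to approximate below $4/3$ under the Unique Games Conjecture \cite{DLM}, and below $2$ under stronger hypotheses \cite{DMM}.
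These two results are conditional, and they bound running time and not the size of a formulation.

\paragraph{Our contributions} We prove the following.
\begin{itemize}
\item A bipartite graph $G$ has $\Pbic(G)=P_T(G)$ if and only if all its blocks are bicliques (Theorem~\ref{thm:blocks}).

\item For every graph, the Stable Set Polytope together with \eqref{node} and \eqref{nonneg} has integrality gap at most $3/2$ (Theorem~\ref{thm:round}).
Over bipartite graphs, the supremum of the gap is exactly $3/2$ for both $P_0(G)$ and $\Pbic(G)$ (Theorem~\ref{thm:gap}).

\item Our main result: for every $\varepsilon>0$ there are $\theta>0$ and arbitrarily large bipartite graphs, with $n$ vertices, on which every extended formulation that brings the gap of $\Pbic(G)$ down to $3/2-\varepsilon$ has at least $2^{n^\theta}$ inequalities (Theorem~\ref{thm:main}). No complexity assumption is needed.
\end{itemize}
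Thus, in the worst case over bipartite graphs, the basic inequalities are already as strong as the biclique inequalities combined with any linear program of size $2^{n^{o(1)}}$.

\paragraph{Outline}
Section~\ref{sec:blocks} characterizes the graphs described by the biclique relaxation.
Section~\ref{sec:gap} computes the integrality gap.
Section~\ref{sec:lower} proves the lower bound for arbitrary relaxations, and Section~\ref{sec:end} lists open questions.

\paragraph{Notation}
We put $n=|V|$, $m=|E|$ and $[R]=\{1,\dots,R\}$.
The set of edges at $v$ is $\delta(v)$, and $z|_K$ is the restriction of $z$ to the elements of a subgraph $K$.
A {\it biclique} is a complete bipartite subgraph with two nonempty sides.
A {\it block} is a bridge or a maximal $2$-connected subgraph.
The {\it total graph} $T(G)$ has vertex set $D$, and joins two elements when no total matching contains both. Hence $P_T(G)=\STAB(T(G))$, where $\STAB$ denotes the Stable Set Polytope.
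In particular $P_T(G)$ is {\it down-closed}: with a point $z$ it contains every $z'$ such that $0\le z'\le z$.
The {\it extension complexity} $\xc(Q)$ of a polyhedron $Q$ is the least number of inequalities describing a polyhedron of which $Q$ is an affine image.

\section{Graphs described by the biclique relaxation}\label{sec:blocks}

The blocks of a tree or of a complete bipartite graph are bicliques. We show that this is the only reason why the description can be complete.
We use a theorem of Chv\'atal \cite{Chvatal}: if a graph $H$ is the union of two graphs $H_1,H_2$ whose intersection is complete, then $z\in\STAB(H)$ if and only if the restriction of $z$ to $H_i$ lies in $\STAB(H_i)$ for $i=1,2$.
The obstruction is an odd hole of the total graph, as observed for $K_{2,2}$ in \cite{FF}.

\begin{theorem}\label{thm:blocks}
Let $G$ be a bipartite graph. Then $\Pbic(G)=P_T(G)$ if and only if every block of $G$ is a biclique.
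\end{theorem}

\begin{proof}
Suppose that every block is a biclique, and let $z\in\Pbic(G)$.
We may assume that $G$ is connected, and we use induction on the number of blocks.
With at most one block, $z\in P_T(G)$ by definition.
Otherwise, write $G=G_1\cup G_2$, where $G_1,G_2$ are connected unions of fewer blocks that share only a cut vertex $v$.
Then $z|_{G_i}\in\Pbic(G_i)=P_T(G_i)$.
The graph $T(G)$ is the union of $T(G_1)$, of the clique on $\{v\}\cup\delta(v)$, and of $T(G_2)$.
The second piece meets the first in the clique $\{v\}\cup\delta_{G_1}(v)$, and the third meets the union of the first two in the clique $\{v\}\cup\delta_{G_2}(v)$.
By \eqref{node} and \eqref{nonneg}, the restriction of $z$ to the second piece lies in its Stable Set Polytope.
Two applications of Chv\'atal's theorem give $z\in P_T(G)$.

Now, suppose that some block is not a biclique.
It is $2$-connected and contains two non-adjacent vertices $a,b$ on opposite sides, so some cycle $v_1v_2\dots v_{2k}$ passes through $a$ and $b$.
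The $2k+1\ge5$ elements
\[
v_1,\quad v_1v_2,\quad v_2v_3,\quad\dots,\quad v_{2k-1}v_{2k},\quad v_{2k}
\]
induce a cycle $C$ in $T(G)$.
Let $z$ be $1/2$ on $C$ and $0$ elsewhere.
A total matching contains at most $k$ elements of $C$, so $z\notin P_T(G)$.
A clique of $T(G)$ contains at most two of them, so $z\in P_0(G)$.
Finally, a biclique $K$ misses $a$ or $b$, and hence it misses one of the edges listed above.
The support of $z|_K$ then induces disjoint paths in $T(K)$, and $z|_K$ is the average of two characteristic vectors of total matchings of $K$.
Thus $z\in\Pbic(G)$.
\end{proof}

\section{The integrality gap}\label{sec:gap}

We begin with the upper bound, which does not need $G$ to be bipartite.
We first draw a stable set, and then adapt the fractional matching to it.
For this we split each edge into two arcs, and switch an arc off when its head is in the stable set.

\begin{theorem}\label{thm:round}
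Let $G$ be any graph. If $(x,y)$ satisfies \eqref{node} and \eqref{nonneg} and $x\in\STAB(G)$, then $\frac23(x,y)\in P_T(G)$.
\end{theorem}

\begin{proof}
Let $s_v:=1-x_v$, so that $\sum_{e\in\delta(v)}y_e\le s_v$.
For each ordered pair $(u,v)$ of adjacent vertices, put
\[
\lambda_{uv}:=\frac{y_{uv}}{3}\min\Big\{\frac1{s_u},\frac2{s_v}\Big\}
\]
if $y_{uv}>0$, in which case $s_u,s_v>0$, and $\lambda_{uv}:=0$ otherwise. For every vertex $v$ we get
\begin{equation}\label{inout}
\sum_{u}\lambda_{vu}\le\frac13,\qquad\qquad \sum_{u}\lambda_{uv}\le\frac23 .
\end{equation}
For a stable set $S$, define
\[
y^S_{uv}:=\lambda_{uv}\mathbf{1}[v\notin S]+\lambda_{vu}\mathbf{1}[u\notin S]\qquad\forall uv\in E.
\]
By \eqref{inout}, the sum of $y^S$ over $\delta(v)$ is at most $1/3$ if $v\in S$, and at most $1$ otherwise.
Moreover, if $U\subseteq V$ and $|U|\ge3$, counting each arc at its tail shows that the sum of $y^S$ over the edges of $G[U]$ is at most $|U|/3\le(|U|-1)/2$.
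By Edmonds' theorem \cite{Edmonds}, there is a random matching containing each edge $e$ with probability $y^S_e$.
Add to it all the vertices of $S$ that it does not cover.
The result is a total matching which contains each $v\in S$ with probability at least $2/3$.

Now, draw $S$ at random with $\Pr[v\in S]=x_v$ for all $v$, and apply this procedure.
A vertex $v$ is chosen with probability at least $\frac23x_v$.
An edge $uv$ with $y_{uv}>0$ is chosen with probability
\[
\lambda_{uv}s_v+\lambda_{vu}s_u=\frac{y_{uv}}3\Big(\min\Big\{\frac{s_v}{s_u},2\Big\}+\min\Big\{\frac{s_u}{s_v},2\Big\}\Big)\ge\frac23\,y_{uv}.
\]
Indeed, either one of the two minima equals $2$, or they are reciprocals of each other.
Since $P_T(G)$ is down-closed, the statement follows.
\end{proof}

\begin{corollary}\label{cor:alg}
In a perfect graph, and in particular in a bipartite graph, with nonnegative weights on the elements, a total matching of weight at least $2/3$ of the optimum can be found in polynomial time.
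\end{corollary}

\begin{proof}
For a perfect graph, the methods of \cite{GLS} find in polynomial time an optimal point $(x,y)$ of the relaxation in Theorem~\ref{thm:round}, and write $x$ as a convex combination of at most $n+1$ stable sets.
For each of these sets $S$, compute a heaviest total matching whose vertices belong to $S$.
This is a weighted matching problem, in which each $v\in S$ is represented by a new pendant edge at $v$.
By the previous proof, the best of these solutions has at least $2/3$ of the weight of $(x,y)$.
\end{proof}

We turn to lower bounds. Let $T$ be a total matching of a bipartite graph with sides $A,B$ of equal size.
Each edge of $T$ and each vertex of $T\cap A$ uses its own vertex of $A$, and the same holds for $B$. Hence
\begin{equation}\label{twosides}
|T|\le|A|+\min\{|T\cap A|,|T\cap B|\}.
\end{equation}
For a prime $p$, let $\Gamma_p$ be the bipartite graph whose sides are two copies of $\mathbb{F}_p^2$, where $(a_1,a_2)$ is adjacent to $(b_1,b_2)$ if $a_2=b_1a_1+b_2$.
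This is the incidence graph of the points and the non-vertical lines of the affine plane, so it is $p$-regular and $C_4$-free.
The next estimate is well known, see for instance \cite{Vinh}.

\begin{lemma}\label{lem:plane}
If $A',B'$ are subsets of the two sides of $\Gamma_p$ with no edge between them, then $|A'||B'|\le p^3$.
\end{lemma}

\begin{proof}
Let $\mathbf{N}$ be the point--line incidence matrix.
Then $\mathbf{N}\mathbf{N}^{\top}=p\mathbf{I}+\mathbf{J}-\mathbf{J}'$, where $\mathbf{J}$ is the all-ones matrix and $\mathbf{J}'$ is the $0/1$ matrix that records equality of first coordinates.
Since $\mathbf{J}'$ is positive semidefinite, all singular values of $\mathbf{N}$ are at most $\sqrt p$, except for the value $p$ on the constant vectors.
So the number of edges between $A'$ and $B'$ is at least $|A'||B'|/p-\sqrt{p|A'||B'|}$, which is positive when $|A'||B'|>p^3$.
\end{proof}

In a $C_4$-free graph every biclique is a star, and the basic inequalities describe the polytope of a tree \cite{Ferrarini}. Therefore
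\begin{equation}\label{c4}
\Pbic(G)=P_0(G)\qquad\mbox{for every $C_4$-free bipartite graph $G$.}
\end{equation}

\begin{theorem}\label{thm:gap}
For every bipartite graph $G$, we have $\Pbic(G)\subseteq P_0(G)\subseteq\frac32P_T(G)$.
For $G=\Gamma_p$, the integrality gap of $\Pbic(G)$ is at least $\frac32-O(n^{-1/4})$, already for unit weights.
\end{theorem}

\begin{proof}
If $G$ is bipartite, the inequalities $0\le x_v\le1$ and $x_u+x_v\le1$ for $uv\in E$ describe $\STAB(G)$. So Theorem~\ref{thm:round} applies to every point of $P_0(G)$.

In $\Gamma_p$, let $x_v=\frac{p-1}{2p-1}$ for all vertices and $y_e=\frac1{2p-1}$ for all edges.
This point lies in $P_0(\Gamma_p)=\Pbic(\Gamma_p)$, and its coordinates sum to $\frac{3p-2}{2p-1}p^2$.
By \eqref{twosides} and Lemma~\ref{lem:plane}, $\nu_T(\Gamma_p)\le p^2+p^{3/2}$.
The ratio is $\frac32-O(p^{-1/2})$, and $n=2p^2$.
\end{proof}

\section{A lower bound for all small relaxations}\label{sec:lower}

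Theorem~\ref{thm:gap} leaves open that some other family of inequalities, or an extended formulation such as that of \cite{FF}, has a smaller gap.
To exclude this, we build one $C_4$-free bipartite graph in which every unique game on a given set of variables is encoded by a weight vector.

Several ingredients come from earlier work.
The clouds of subsets of labels are those of Khot and Regev \cite{KR}, and testing several constraints at a common variable is done in \cite{KR,BK}.
Matchings inside a cloud along a bipartite Kneser graph appear in \cite{DLM}.
The route from Sherali--Adams gaps for unique games to arbitrary linear programs is that of \cite{BFPS}.
In a bipartite graph a whole side is stable, so we cannot argue that stable sets are small.
We show instead that a stable set is concentrated on one side of almost every cloud, and we apply \eqref{twosides} to each cloud separately.

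First, we need a two-family version of an argument of Dinur and Safra \cite{DS} and of Khot and Regev \cite{KR}. We include its proof.
Let $\mu_q$ be the law of a random set $Y\subseteq[R]$ that contains each label independently with probability $q$.
For an up-closed family $\cH$ of subsets of $[R]$, let $\Inf^q_i(\cH)$ be the $\mu_q$-probability that $Y\cup\{i\}\in\cH$ and $Y\setminus\{i\}\notin\cH$.
Russo's formula \cite{Russo} states that $\frac{d}{dq}\mu_q(\cH)=\sum_i\Inf^q_i(\cH)$.

\begin{fact}[Friedgut \cite{Friedgut}, see also \cite{DS}]\label{fact:junta}
For all $I,\tau>0$ there is an integer $j\ge1$ such that the following holds for all $R$ and all $q\in[1/4,1/2]$.
If $\cH$ is up-closed and $\sum_i\Inf^q_i(\cH)\le I$, then there are a set $J$ of at most $j$ labels and a family $\mathcal{J}$, membership in which depends only on $Y\cap J$, such that $\mu_q(\cH\triangle\mathcal{J})\le\tau$.
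\end{fact}

From now on $0<\gamma\le1/10$, $R\ge1/\gamma$ and $k:=\lfloor(\frac12-\gamma)R\rfloor$. Thus
\begin{equation}\label{k}
2k\le R-1\qquad\mbox{and}\qquad 1+\frac kR\ge\frac32-2\gamma.
\end{equation}
A family of $k$-subsets of $[R]$ is {\it dense} if it has at least $\gamma\binom Rk$ members.

\begin{lemma}\label{lem:lists}
There is an integer $t$, depending only on $\gamma$, such that each dense family $\cF$ can be given a list $\Lambda(\cF)\subseteq[R]$ of at most $t$ labels with the following property.
If $\cF,\cF'$ are dense, $\pi$ is a permutation of $[R]$, and $\pi(Z)\cap Z'\ne\emptyset$ for all $Z\in\cF$ and $Z'\in\cF'$, then $\pi(\Lambda(\cF))\cap\Lambda(\cF')\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $\cF^{\uparrow}$ be the family of supersets of members of $\cF$.
A $\mu_{1/2-\gamma}$-random set has at least $k$ labels with probability at least $1/2$, because the median of a binomial variable is at least the integer part of its mean.
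Given this event, a uniform $k$-subset of that set is a uniform $k$-subset of $[R]$.
So $\mu_{1/2-\gamma}(\cF^\uparrow)\ge\gamma/2$.
By Russo's formula and the mean value theorem, some $q\in[\frac12-\gamma,\frac12]$ has $\sum_i\Inf^q_i(\cF^\uparrow)\le1/\gamma$. By monotonicity, $\mu_q(\cF^\uparrow)\ge\gamma/2$.
Let $j,J,\mathcal{J}$ be given by Fact~\ref{fact:junta} with $I=1/\gamma$ and $\tau=\gamma/8$.

For $J_0\subseteq J$, let $\varphi(J_0)$ be the $\mu_q$-probability of $\cF^\uparrow$ given $Y\cap J=J_0$.
Under the same condition, $\cF^\uparrow\triangle\mathcal{J}$ has probability $\varphi(J_0)$ or $1-\varphi(J_0)$.
If $\varphi\le3/4$ everywhere, both values are at least $\varphi(J_0)/3$, and then $\mu_q(\cF^\uparrow\triangle\mathcal{J})\ge\gamma/6$, a contradiction.
Since $\varphi$ is monotone, $\varphi(J)>3/4$. Hence the up-closed family
\[
\cH:=\{Y\subseteq[R]\mid Y\cup J\in\cF^\uparrow\}
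\]
has $\mu_{1/2}(\cH)\ge\mu_q(\cH)>3/4$. Put $\eta:=2^{-j}/(4j)$ and
\[
\Lambda(\cF):=J\cup\{i\mid\Inf^{1/2}_i(\cH)\ge\eta\}.
\]
As $\cH$ is up-closed, the numbers $\Inf_i^{1/2}(\cH)$ are, up to sign, the first-level Fourier coefficients of its $\pm1$-valued indicator. So their squares sum to at most $1$, and $|\Lambda(\cF)|\le t:=j+\eta^{-2}$.

Now, let $J',\cH'$ be the objects built from $\cF'$.
After renaming the labels in $\cF$, $J$ and $\cH$, we may take $\pi$ to be the identity.
Suppose that the two lists are disjoint.
Take a uniform set $Y\subseteq[R]$, and delete from it the labels of $J'$ one at a time.
When a set $J_0$ has been deleted, the current set is distributed as a uniform set conditioned to avoid $J_0$.
So the deletion of the next label $i$ takes it out of $\cH$ with probability at most $2^{|J_0|}\Inf_i^{1/2}(\cH)\le2^j\eta$.
It follows that $\Pr[Y\setminus J'\in\cH]>3/4-j2^j\eta=1/2$.
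In the same way, the complement $\overline Y$ satisfies $\Pr[\overline Y\setminus J\in\cH']>1/2$.
Thus, for some $Y$,
\[
(Y\setminus J')\cup J\in\cF^\uparrow\qquad\mbox{and}\qquad(\overline Y\setminus J)\cup J'\in(\cF')^\uparrow .
\]
These two sets are disjoint, since $J\cap J'=\emptyset$. They contain a member of $\cF$ and a member of $\cF'$, against the hypothesis.
\end{proof}

We fix $d:=t+1$, which depends only on $\gamma$.

\begin{definition}
Let $X$ be a finite set of variables. A {\em constraint} is a triple $(v,u,\pi)$, where $v,u\in X$ are distinct and $\pi$ is a permutation of $[R]$.
A labeling $\sigma:X\to[R]$ satisfies it if $\sigma(u)=\pi(\sigma(v))$.
A {\em unique game} $\cU$ on $X$ is a nonempty finite multiset of constraints, and $\opt(\cU)$ is the largest fraction of them that one labeling satisfies.

A {\em pattern} is any sequence $c=((u_1,\pi_1),\dots,(u_d,\pi_d))$ of $d$ pairs, each formed by a variable and a permutation.
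A labeling $\sigma$ satisfies $c$ if there is a label $\ell_c$ with $\sigma(u_i)=\pi_i(\ell_c)$ for all $i$.
\end{definition}

A game $\cU$ defines a distribution $\cD_\cU$ on patterns.
Let $v$ be the first variable of a uniform constraint of $\cU$.
Draw $d$ constraints $(v,u_i,\pi_i)$ independently and uniformly among those with first variable $v$, and output $((u_i,\pi_i))_{i\le d}$.
Each of the $d$ constraints is uniform in $\cU$, and a labeling that satisfies all of them satisfies the pattern.
We denote by $\sat_\cU(\sigma)$ the $\cD_\cU$-probability that $\sigma$ satisfies the pattern.

\begin{proposition}\label{prop:red}
Fix $\gamma$ and $R$. For every set $X$ of variables there are a $C_4$-free bipartite graph $G$ with $|X|\le n=O(|X|^{4d})$, a total matching $T_\sigma$ for each labeling $\sigma$, and a vector $w_\cU\in\mathbb{R}^D_+$ for each unique game $\cU$ on $X$, such that:
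\begin{enumerate}
\item[(a)] $w_\cU^{\top}\chi[T_\sigma]=(1+\frac kR)\,\sat_\cU(\sigma)$ for all $\cU$ and $\sigma$;
\item[(b)] $w_\cU^{\top}z\le1+2\gamma+4d^4\opt(\cU)$ for all $\cU$ and all $z\in P_T(G)$.
\end{enumerate}
Both $G$ and $w_\cU$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
{\it The graph.}
We start with an auxiliary bipartite graph $H$.
For each pattern $c$ and each $k$-subset $Z$ of $[R]$, it has a vertex $a(c,Z)$ on the first side and a vertex $b(c,Z)$ on the second.
For $c=((u_i,\pi_i))_i$ and $c'=((u'_j,\pi'_j))_j$, we join $a(c,Z)$ to $b(c',Z')$ when
\[
u_i=u'_j\quad\mbox{and}\quad\pi_i(Z)\cap\pi'_j(Z')=\emptyset\qquad\mbox{for some } i,j.
\]
In particular, $a(c,Z)$ and $b(c,Z')$ are adjacent whenever $Z\cap Z'=\emptyset$.
Each side of $H$ has $n_0=(|X|\,R!)^d\binom Rk$ vertices.

Next, we remove the $4$-cycles.
Let $p$ be the least prime with $p\ge(2n_0/\gamma)^2$, and let $h:=\lfloor p/n_0\rfloor$. Then $h\ge p/(2n_0)\ge\sqrt p/\gamma$.
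Give each vertex $v$ of $H$ a set $I_v\subseteq\mathbb{F}_p$ of size $h$, so that vertices on the same side get disjoint sets.
The {\it fibre} of $v$ is the subset $I_v\times\mathbb{F}_p$ of the corresponding side of $\Gamma_p$.
The graph $G$ consists of all the fibres, and of all the edges of $\Gamma_p$ that join the fibres of two adjacent vertices of $H$.
It is a subgraph of $\Gamma_p$, so it is bipartite and $C_4$-free, and $|X|\le n\le2p^2=O(|X|^{4d})$.
For every edge $ab$ of $H$ we have:
\begin{enumerate}
\item[(i)] the fibres of $a$ and $b$ induce an $h$-regular bipartite graph, which therefore has a perfect matching;
\item[(ii)] if we take more than a $\gamma$ fraction of each of these two fibres, there is an edge between the two sets. This follows from Lemma~\ref{lem:plane}, because $\gamma hp\ge p^{3/2}$.
\end{enumerate}
The {\it cloud} $G_c$ of a pattern $c$ is the subgraph induced by the fibres of $a(c,Z)$ and $b(c,Z)$ over all $Z$.
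Each of its sides has $M:=hp\binom Rk$ vertices.
The vector $w_\cU$ gives weight $\cD_\cU(c)/M$ to every vertex and edge of $G_c$, and weight $0$ to the edges between different clouds.
As $\gamma$, $R$ and $d$ are fixed, all this can be computed in polynomial time.

\smallskip
{\it Proof of (a).}
Given $\sigma$, select the vertices $a(c,Z)$ and $b(c,Z)$ for which $\sigma$ satisfies $c$ and $\ell_c\in Z$.
They form a stable set of $H$: if $a(c,Z)$ and $b(c',Z')$ are selected and $u_i=u'_j$, then $\sigma(u_i)\in\pi_i(Z)\cap\pi'_j(Z')$.
Put their fibres in $T_\sigma$.

For each satisfied pattern $c$, consider the vertices $a(c,Z)$ and $b(c,Z')$ with $Z,Z'\subseteq[R]\setminus\{\ell_c\}$.
By \eqref{k}, the pairs with $Z\cap Z'=\emptyset$ form a regular bipartite graph of positive degree on them.
Choose a perfect matching of it, replace each of its edges by a perfect matching between the two fibres as in (i), and add these edges to $T_\sigma$.
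We obtain a total matching.
It has $2\frac kRM+(1-\frac kR)M=(1+\frac kR)M$ elements in the cloud of each satisfied pattern, and no other element. This gives (a).

\smallskip
{\it Proof of (b).}
Let $T$ be a total matching of $G$.
Call a vertex of $H$ {\it heavy} if more than a $\gamma$ fraction of the vertices of its fibre are elements of $T$.
By (ii), the heavy vertices form a stable set of $H$. Let
\[
\cF_c:=\{Z\mid a(c,Z)\mbox{ is heavy}\},\qquad\cF'_c:=\{Z\mid b(c,Z)\mbox{ is heavy}\},
\]
and let $W$ be the set of patterns $c$ for which both families are dense.
If $c\notin W$, one side of $G_c$ has at most $2\gamma M$ vertices in $T$, so $T$ has at most $(1+2\gamma)M$ elements in $G_c$ by \eqref{twosides}.
If $c\in W$, it has at most $2M$. Hence
\[
w_\cU^\top\chi[T]\le1+2\gamma+\cD_\cU(W),
\]
and it remains to prove that $\cD_\cU(W)\le4d^4\opt(\cU)$.

For each variable $u$ that occurs in a pattern of $W$, fix $c'=((u'_j,\pi'_j))_j\in W$ and $j$ with $u'_j=u$, and let $L(u):=\pi'_j(\Lambda(\cF'_{c'}))$.
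For the other variables, let $L(u):=\{1\}$.
Take any $c=((u_i,\pi_i))_i\in W$ and any $i$, and let $c',j$ be the pair fixed for $u_i$.
Since heavy vertices are not adjacent, $\pi_i(Z)\cap\pi'_j(Z')\ne\emptyset$ for all $Z\in\cF_c$ and $Z'\in\cF'_{c'}$.
Lemma~\ref{lem:lists}, with $\pi=(\pi'_j)^{-1}\pi_i$, shows that $\Lambda(\cF_c)$ meets $\pi_i^{-1}(L(u_i))$.
In particular, no list $L(u)$ is empty.
Since $|\Lambda(\cF_c)|<d$, two of the $d$ sets $\pi_i^{-1}(L(u_i))$ have a common label.
The distribution $\cD_\cU$ is symmetric in the $d$ positions, so
\[
\Pr_{c\sim\cD_\cU}\big[\pi_1^{-1}(L(u_1))\cap\pi_2^{-1}(L(u_2))\ne\emptyset\big]\ge\cD_\cU(W)/d^2 .
\]
Let $\sigma_1,\sigma_2$ be independent random labelings, each giving to every variable $u$ a uniform label of $L(u)$.
The lists have fewer than $d$ labels, so $\pi_1^{-1}(\sigma_1(u_1))=\pi_2^{-1}(\sigma_2(u_2))$ with probability at least $\cD_\cU(W)/d^4$.

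For each variable $v$, draw a uniform constraint $(v,u,\pi)$ with first variable $v$ and put $\sigma_3(v):=\pi^{-1}(\sigma_2(u))$. If there is no such constraint, put $\sigma_3(v):=1$.
The last bound says that a uniform constraint $(v,u,\pi)$ of $\cU$ has $\sigma_1(u)=\pi(\sigma_3(v))$ with probability at least $\cD_\cU(W)/d^4$.
Finally, let each variable take its label from $\sigma_1$ or from $\sigma_3$ according to an independent fair coin.
In expectation, this labeling satisfies at least a fraction $\cD_\cU(W)/(4d^4)$ of the constraints, as required.
\end{proof}

To pass from Proposition~\ref{prop:red} to linear programs, we use three published results.
We write $\rk$ for the nonnegative rank of a matrix.

\begin{fact}[Yannakakis \cite{Yannakakis}, see also \cite{Braun}]\label{fact:slack}
If the inequalities $w_i^\top z\le\beta_i$ are valid for a polytope $Q$ and the points $z_j$ belong to $Q$, then the matrix $(\beta_i-w_i^\top z_j)_{i,j}$ has nonnegative rank at most $\xc(Q)+1$.
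\end{fact}

\begin{fact}[{Charikar, Makarychev and Makarychev \cite{CMM}, see \cite[Theorem~3.3]{BFPS}}]\label{fact:cmm}
Let $R$ be a power of $2$ and $\zeta>0$. There is $\kappa>0$ such that, for infinitely many $N$, some unique game on $N$ variables with labels in $[R]$ has optimum at most $2/R$ and the following property.
Every set of at most $N^\kappa$ variables carries a distribution on its labelings, these distributions are consistent under restriction, and under them the constraints are satisfied with average probability at least $1-\zeta$.
\end{fact}

For a nonnegative function $f$ on $\{-1,1\}^s$, let $\deg(f)$ be its degree as a multilinear polynomial. Let $\deg_+(f)$ be the least $i$ such that $f$ is a sum of nonnegative functions, each depending on at most $i$ coordinates.

\begin{fact}[{Kothari, Meka and Raghavendra \cite[Theorem~1.7]{KMR}}]\label{fact:kmr}
There are constants $C_1,C_2>0$ and, for each $b$, a function $g:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$ with the following property.
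Let $f:\{-1,1\}^s\to\mathbb{R}_+$ have mean $1$, and let $b\ge C_2\log_2 s$.
Then the matrix with entries $f(g(\alpha_1,\beta_1),\dots,g(\alpha_s,\beta_s))$, indexed by $\alpha,\beta\in(\{0,1\}^b)^s$, has nonnegative rank at least
\[
2^{\,C_1b\,(\deg_+(f+1/s)-8\deg(f))}.
\]
\end{fact}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is $\theta>0$ such that, for infinitely many $n$, some $C_4$-free bipartite graph $G$ on $n$ vertices has the following property.
Every polyhedron $Q$ with
\[
P_T(G)\subseteq Q\cap\Pbic(G)\subseteq\Big(\frac32-\varepsilon\Big)P_T(G)
\]
satisfies $\xc(Q)\ge2^{n^\theta}$.
\end{theorem}

\begin{proof}
Let $\rho:=\frac32-\varepsilon$ and $\gamma:=\varepsilon/10$. This fixes $d$.
Choose $R=2^r\ge8d^4/\gamma$ and $\zeta:=\gamma/d$.
Let $\cU_0$ be a game on the variables $[N]$ given by Fact~\ref{fact:cmm}, with $N$ large.
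We identify $[R]$ with $\{-1,1\}^r$, so that the labelings of $[N]$ are the points of $\{-1,1\}^{s}$, where $s:=rN$.
For any copy of $\cU_0$, the bound in Proposition~\ref{prop:red}(b) is at most $1+3\gamma$. Define
\[
f(\sigma):=\rho(1+3\gamma)-\Big(1+\frac kR\Big)\sat_{\cU_0}(\sigma).
\]
By Proposition~\ref{prop:red} and $1<\rho<3/2$, we have $0<f\le2$.
A pattern involves at most $d$ variables, so $\deg(f)\le dr$.
Let $f_1$ be $f$ divided by its mean.

First, we bound $\deg_+(f_1+1/s)$.
The consistent distributions of Fact~\ref{fact:cmm} define a linear functional $\pE$ on the span of the functions that depend on at most $N^\kappa$ variables.
On each such function, $\pE$ is the expectation under the corresponding distribution.
A pattern drawn from $\cD_{\cU_0}$ is violated only if one of the $d$ constraints that produced it is violated, and these involve at most $d+1$ variables.
Hence $\pE[\sat_{\cU_0}]\ge1-d\zeta=1-\gamma$, and \eqref{k} gives
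\[
\pE[f]\le\Big(\frac32-\varepsilon\Big)(1+3\gamma)-\Big(\frac32-2\gamma\Big)(1-\gamma)\le-\varepsilon+8\gamma=-2\gamma .
\]
Thus $\pE[f_1+1/s]\le-\gamma+1/s<0$.
A nonnegative function of at most $N^\kappa$ coordinates depends on at most $N^\kappa$ variables, so $\pE$ is nonnegative on it.
Therefore $\deg_+(f_1+1/s)>N^\kappa$.
Let $b:=\lceil C_2\log_2s\rceil$, and let $\mathbf{F}$ be the matrix of Fact~\ref{fact:kmr} formed with $f$. It is a positive multiple of the one formed with $f_1$. So, for large $N$,
\begin{equation}\label{rank}
\rk(\mathbf{F})\ge2^{\,C_1b\,(N^\kappa-8dr)}\ge2^{N^\kappa}.
\end{equation}

Next, we realize $\mathbf{F}$ as a matrix of slacks.
Let $G$ be the graph of Proposition~\ref{prop:red} for
\[
X:=[N]\times(\{0,1\}^b)^r .
\]
Then $N\le n\le N^{K}$ for a constant $K$ that depends only on $\varepsilon$.
Write the indices of $\mathbf{F}$ as $\alpha=(\alpha_{v,i})$ and $\beta=(\beta_{v,i})$, with $v\in[N]$ and $i\in[r]$.
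Let $\cU_\alpha$ be the game on $X$ obtained from $\cU_0$ by renaming each variable $v$ as $(v,\alpha_{v,1},\dots,\alpha_{v,r})$.
Let $\sigma_\beta$ be the labeling of $X$ given by
\[
\sigma_\beta(v,\xi_1,\dots,\xi_r):=\big(g(\xi_1,\beta_{v,1}),\dots,g(\xi_r,\beta_{v,r})\big).
\]
It gives the label $(g(\alpha_{v,i},\beta_{v,i}))_{i\le r}$ to the copy of $v$ in $\cU_\alpha$. So Proposition~\ref{prop:red}(a) yields
\[
\mathbf{F}_{\alpha,\beta}=\rho(1+3\gamma)-w_{\cU_\alpha}^\top\chi[T_{\sigma_\beta}].
\]

Finally, let $Q$ be as in the statement and $Q':=Q\cap\Pbic(G)$.
The polytope $Q'$ contains all the points $\chi[T_{\sigma_\beta}]$.
Since $Q'\subseteq\rho P_T(G)$, Proposition~\ref{prop:red}(b) shows that it satisfies all the inequalities $w_{\cU_\alpha}^\top z\le\rho(1+3\gamma)$.
By Fact~\ref{fact:slack} and \eqref{rank}, $\xc(Q')\ge2^{N^\kappa}-1$.
By \eqref{c4}, $Q'$ is obtained from $Q$ by adding the $2(n+m)$ basic inequalities. Hence
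\[
\xc(Q)\ge2^{N^\kappa}-1-2(n+m)\ge2^{n^\theta}
\]
for $\theta:=\kappa/(2K)$ and all large $N$.
\end{proof}

In particular, new facets that come from small subgraphs cannot lower the worst-case gap, whatever their shape.

\begin{corollary}
Let $\varepsilon$, $\theta$ and $G$ be as in Theorem~\ref{thm:main}, with $n$ large.
Add to $\Pbic(G)$ every inequality that is valid for $P_T(G)$ and supported on a subgraph with at most $n^{\theta/2}$ vertices.
The resulting polytope has integrality gap larger than $3/2-\varepsilon$.
\end{corollary}

\begin{proof}
Let $\ell:=\lfloor n^{\theta/2}\rfloor$, and let $Q$ be the set of points $z$ with $z|_{G[U]}\in P_T(G[U])$ for all sets $U$ of $\ell$ vertices.
Then $Q$ contains $P_T(G)$ and satisfies all the added inequalities.
A graph on $\ell$ vertices has at most $(\ell+1)^\ell$ total matchings.
Writing each $z|_{G[U]}$ as a convex combination of them, we get $\xc(Q)\le n^\ell(\ell+1)^\ell<2^{n^\theta}$, and Theorem~\ref{thm:main} applies.
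\end{proof}

The same construction also limits algorithms, in the spirit of \cite{DLM,DMM}.
The Unique Games Conjecture \cite{Khot} states that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish $\opt(\cU)\ge1-\zeta$ from $\opt(\cU)\le\zeta$.
A proof has been announced in the recent preprint \cite{UGT}. We keep it as a hypothesis, and use it only in the next statement.

\begin{corollary}
Assume the Unique Games Conjecture. For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the maximum weight of a total matching within $3/2-\varepsilon$ in $C_4$-free bipartite graphs.
So the ratio of Corollary~\ref{cor:alg} is then optimal, unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Let $\gamma:=\varepsilon/10$ and $\zeta:=\gamma/(4d^4)$. Every game has optimum at least $1/R$, so we may assume $R\ge1/\zeta\ge1/\gamma$.
Apply Proposition~\ref{prop:red}.
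If $\opt(\cU)\ge1-\zeta$, some labeling has $\sat_\cU(\sigma)\ge1-d\zeta\ge1-\gamma$, and the maximum weight is at least $(\frac32-2\gamma)(1-\gamma)$.
If $\opt(\cU)\le\zeta$, it is at most $1+3\gamma$.
As computed in the proof of Theorem~\ref{thm:main}, the ratio of these two values exceeds $\frac32-\varepsilon$.
\end{proof}

\section{Conclusion and future works}\label{sec:end}

Among bipartite graphs, the biclique description is complete exactly for those whose blocks are bicliques.
Over the whole class its worst-case gap is $3/2$, the same as that of the basic inequalities, and adding a linear program of size $2^{n^{o(1)}}$ does not lower this constant.

Two questions remain open.
The exponent $\theta$ in Theorem~\ref{thm:main} depends on $\varepsilon$, and we do not know whether it can be made an absolute constant.
Moreover, our examples have unbounded degree and contain induced cycles of length at least six.
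It would be interesting to find the exact gap of $\Pbic(G)$ for each fixed maximum degree, and for chordal bipartite graphs, which include all the graphs described in Theorem~\ref{thm:blocks}.

\end{document}
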